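\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bx}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{Revisiting RoPE: A Stable Characterization of\\ $N$-dimensional Relative Positional Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotary Position Embedding (RoPE) is commonly justified by a uniqueness theorem: if attention scores depend only on relative position, the encoding comes from commuting rotations. That theorem concerns square matrices satisfying an exact identity on all of $\R^N$. We prove a version for arbitrary, possibly nonlinear encodings that are relative only on a bounded window and only up to an error $\varepsilon$. The governing quantity is the \emph{excess} $k$, the number of head dimensions beyond those occupied by linearly encoded content. On any continuous box, and on any grid with more than $24(k+1)$ tokens per axis, such an encoding lies within $CN\varepsilon^{c/(k+1)}$ of a RoPE. The constants are absolute, and no bound on frequencies, frequency gaps or condition numbers is assumed. For every $N\ge2$ we construct encodings showing that the order $1/k$ of the exponent is optimal. Approximate relativity therefore forces RoPE precisely in the regime $k=o(\log(1/\varepsilon))$. The case $\varepsilon=0$ contains the relativity part of the characterization by Liu et al.\ and corrects its reversibility part.
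\end{abstract}

\section{Introduction}

RoPE \citep{roformer} rotates queries and keys so that their inner product sees only the offset between two tokens. Liu et al.\ \citep{liu} studied its $N$-dimensional form $R_x=\exp(\sum_i x_iB_i)$. Their main theorem ties \textit{relativity} to the generators being skew-symmetric and commuting, and \textit{reversibility} to linear independence and a period condition. STRING \citep{string} derives the exponential form for every continuously differentiable family of square matrices with $R_0=I$ and $R_x^\top R_y=R_{y-x}$. Related characterizations and derivations appear in \citep{comrope,ndrope}. However, a model sees a bounded range of positions, a learned encoding is at best approximately relative, and position need not act through a square matrix. The existing theory does not say whether RoPE remains the only possibility under these conditions.

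Two neighboring lines of work each cover part of the question. For \emph{exact} relativity on a window, it is a Carath\'eodory--Fej\'er problem. Low-rank positive Toeplitz kernels are sums of exponentials, both on grids \citep{yang} and in the continuum \citep{andersson}, and Qian and Zhang \citep{qian} obtain rank thresholds on grids through the Hankel index. Without a rank bound the conclusion fails when $N\ge2$ \citep{rudin}. For \emph{approximate} identities between square unitary matrices, it is a stability problem for groups \citep{kazhdan,dot} and for almost commuting matrices \citep{glebsky,filonov,bansil,lubotzky}. There the error is controlled on the whole space, in operator or Hilbert--Schmidt norm. Relativity controls it only on the vectors that the encoding visits, and these can be arbitrarily ill-conditioned. Perturbation results for moment matrices, such as \citep{klep}, depend on conditioning or near-flatness.

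We treat both difficulties together. Theorem~\ref{thm:main} shows that an $\varepsilon$-relative encoding of excess $k$ is within $CN\varepsilon^{c/(k+1)}$ of a RoPE, whatever the head dimension and however large the window. The main step doubles the window while multiplying the error by only $C^{k+1}$. Theorem~\ref{thm:lower} gives a lower bound of order $\varepsilon^{150/k}$, which holds against RoPEs of every dimension. To our knowledge, both bounds and the resulting threshold $k\asymp\log(1/\varepsilon)$ are new.

Several ingredients are borrowed. Lemma~\ref{lem:turan} adapts Tur\'an's inequality for exponential sums \citep{turan}, with a codimension in place of the number of terms. Dilating an approximate representation by translations is standard for amenable groups \citep{dot}. The lower bound uses Motzkin's polynomial \citep{motzkin} and follows Rudin's principle that positive polynomials which are not sums of squares obstruct extension \citep{rudin}.

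\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. The letter $C$ denotes absolute constants.

\subsection{Rotary Embeddings and Windows}

Positions lie in $G^N$, where $G=\R$ or $G=\Z$. A \emph{RoPE of dimension $D$} is a continuous homomorphism $\rho:G^N\to\mathrm{O}(D)$. In a suitable orthonormal basis, $\rho_x$ is block diagonal with blocks
\begin{equation}\label{eq:blocks}
\begin{bmatrix}\cos(\theta\cdot x)&-\sin(\theta\cdot x)\\ \sin(\theta\cdot x)&\cos(\theta\cdot x)\end{bmatrix}
\qquad\text{or}\qquad \big[\cos(\theta\cdot x)\big].
\end{equation}
Each block has its own \emph{frequency} $\theta\in\R^N$. A scalar block has $\theta=0$ if $G=\R$, and $\theta\in\{0,\pi\}^N$ if $G=\Z$. For $G=\R$, RoPEs are exactly the maps $\exp(\sum_ix_iB_i)$ with commuting $B_i\in\mathfrak{so}(D)$, as in Conditions 1 and 2 of \citep[Theorem 1]{liu}.

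Let $\Bx(b)=\{x\in G^N:|x_i|\le b_i\text{ for all }i\}$. A \emph{window} $\Omega$ is the set of points of $G^N$ in an open axis-parallel box such that
\[
\Bx(4b)\subseteq\Omega\subseteq\Bx(8b)
\]
for some $b\in G^N$ with positive entries. After centering, every bounded open box in $\R^N$ is a window. So is every grid with $L_i\ge9$ tokens along axis $i$, with $b_i=\lfloor(L_i-1)/8\rfloor$.

\subsection{Relativity and Reversibility}

An \emph{encoding} assigns a vector $f(q,x)$ in the unit ball of $\R^d$ to each content $q$, taken from an arbitrary set, and each position $x\in\Omega$. It is assumed measurable in $x$. We call it \emph{$\varepsilon$-relative} if
\begin{equation}\label{eq:rel}
\big|\langle f(q,x),f(q',y)\rangle-\langle f(q,x+h),f(q',y+h)\rangle\big|\le\varepsilon
\end{equation}
for all $q,q'$, whenever the four positions lie in $\Omega$. We call it \emph{reversible} if $x\mapsto f(\cdot,x)$ is injective.

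\subsection{The General Form of an Encoding}

We say that $f$ has \emph{excess} $k$ if there is a subspace $E\subseteq\R^d$ of codimension $k$ whose unit vectors are contents, and linear maps $R_x:E\to\R^d$ such that
\[
f(q,x)=R_xq,\qquad R_0q=q\qquad\text{for all unit }q\in E.
\]
Nothing is required of the other contents, and $k$ need not be minimal. The square matrices of \citep{liu,string,comrope} have excess $0$. A family of $d\times r$ matrices with orthonormal columns has excess $d-r$. Taking $E=\{0\}$ shows that \emph{every} encoding, including additive and nonlinear ones, has excess $d$.

\section{Characterization of Approximately Relative Encodings}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$ and let $f$ be an $\varepsilon$-relative encoding of excess $k$. If $G=\Z$, assume $b_i\ge3(k+1)$ for all $i$. Put
\[
\Delta=C\,N\,\varepsilon^{c/(k+1)},\qquad c=1/1080 .
\]
\begin{enumerate}
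\item There is a RoPE $\rho$ of some dimension $D\ge d$ such that, after padding $f$ with zeros,
\[
|f(q,x)-\rho_xf(q,0)|\le\Delta\qquad\text{for all $q$ and all }x\in\Omega .
\]
\item For every finitely supported distribution on contents, there is a RoPE $\rho$ of dimension $d$ such that
\[
\big(\Ex_q|f(q,x)-\rho_xf(q,0)|^2\big)^{1/2}\le\Delta\qquad\text{for all }x\in\Omega .
\]
\end{enumerate}
Conversely, an encoding satisfying Part 1 with any number $\Delta$ is $4\Delta$-relative.
\end{theorem}

\textbf{Sufficiency.} Under Part 1, each score of $f$ is within $2\Delta$ of $\langle f(q,0),\rho_{y-x}f(q',0)\rangle$. This proves the converse.

\textbf{Necessity.} We realize shifts by orthogonal matrices, extend these to a much larger window, compare them with true translations, and finally return to dimension $d$. Throughout, $m=k+1$ and $S=\{f(q,0)\}_q$. The set $S$ lies in the unit ball and contains the unit vectors of $E$.

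\subsection{From Scores to Orthogonal Matrices}

\begin{lemma}\label{lem:shift}
Let $\eta_0=18m^{3/2}\sqrt\varepsilon$. There is a measurable family $U_h\in\mathrm{O}(d)$, $h\in\Bx(4b)$, with $U_0=I$ and
\[
|U_hf(q,y)-f(q,y+h)|\le\eta_0\qquad\text{whenever }y,y+h\in\Omega .
\]
\end{lemma}

\begin{proof}
Fix $h$. For $\alpha=(q,y)$ put $u_\alpha=f(q,y)$ and $v_\alpha=f(q,y+h)$. By \eqref{eq:rel}, $\|R_h^\top R_h-I_E\|\le\varepsilon$, so polar decomposition gives an isometry $J:E\to\R^d$ with $\|R_h-J\|\le\varepsilon$. Let $P_E$ be the projection onto $E$. Testing \eqref{eq:rel} against unit vectors of $E$ gives $|P_Eu_\alpha-J^\top v_\alpha|\le2\varepsilon$. Hence the residuals
\[
u'_\alpha=(I-P_E)u_\alpha\in E^\perp,\qquad v'_\alpha=(I-JJ^\top)v_\alpha\in(JE)^\perp
\]
lie in $k$-dimensional spaces, and their Gram matrices differ entrywise by at most $5\varepsilon$.

Among the pairs $(u'_\alpha,v'_\alpha)$, choose a basis of their span whose volume is at least half the supremum. It has $p\le2k$ elements. By Cramer's rule, every pair has coefficients of modulus at most $2$ in this basis. Let $X$ and $Y$ have the two halves of the basis vectors as columns, and write $|X|=(X^\top X)^{1/2}$. Minimizing over isometries $U':E^\perp\to(JE)^\perp$,
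\[
\min_{U'}\|U'X-Y\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\big\||Y||X|\big\|_1
\le\big\||X|-|Y|\big\|_F^2\le\|X^\top X-Y^\top Y\|_1\le5\varepsilon p^2 .
\]
Here we used the Powers--St{\o}rmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ for $A,B\ge0$ \citep{powers}. So $U=J\oplus U'$ satisfies
\[
|Uu_\alpha-v_\alpha|\le2\varepsilon+2p^{3/2}\sqrt{5\varepsilon}\le13m^{3/2}\sqrt\varepsilon\qquad\text{for all }\alpha.
\]

For $G=\R$ we must choose measurably. Take countably many $(q_j,y_j)$ such that the points $(y_j,f(q_j,y_j))$ are dense among all $(y,f(q,y))$. For $h\ne0$, let $U_h$ be the first member of a fixed dense sequence in $\mathrm{O}(d)$ whose error is at most $14m^{3/2}\sqrt\varepsilon$ at every $(q_j,y_j)$ with $y_j+h\in\Omega$. This is measurable in $h$. Since $\Omega$ is open, each admissible $(q,y)$ has such a $j$ with $|f(q,y)-f(q_j,y_j)|\le\sqrt\varepsilon$. By \eqref{eq:rel}, the two shifted vectors are within $\sqrt{5\varepsilon}$. The total error is at most $\eta_0$.
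\end{proof}

An \emph{$\eta$-action} on a box is a measurable family $U_x\in\mathrm{O}(d)$ with $U_0=I$ and
\[
|U_xU_ys-U_{x+y}s|\le\eta\qquad\text{for $s\in S$ and $x,y,x+y$ in the box.}
\]
Lemma~\ref{lem:shift} gives a $3\eta_0$-action on $\Bx(4b)$. Away from the visited vectors, its matrices may be far from commuting.

\subsection{Doubling the Window}

For a set $A$, let $\operatorname{hull}A$ be the closed convex hull of $A\cup(-A)$.

\begin{lemma}\label{lem:turan}
Let $U\in\mathrm{O}(d)$, and let $S'$ be a subset of the unit ball containing the unit vectors of $E$. For every $s\in S'$ and integer $M\ge1$,
\[
U^Ms\in 2m\,3^M\operatorname{hull}\{U^js':0\le j\le k,\ s'\in S'\}.
\]
\end{lemma}

\begin{proof}
Suppose $|\langle y,U^js'\rangle|\le1$ for all $0\le j\le k$ and $s'\in S'$. By the separation theorem, it suffices to show $|\langle y,U^Ms\rangle|\le2m3^M$.

Let $T$ be the contraction $(I-P_E)U^{-1}$ on $E^\perp$, and put
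\[
y_j=U^{-j}y,\qquad z_j=T^j(I-P_E)y,\qquad o_j=P_EU^{-1}z_j .
\]
Then $|P_Ey_j|\le1$ for $j\le k$, and
\begin{equation}\label{eq:two}
y_{j+1}-z_{j+1}=P_Ey_{j+1}+(I-P_E)U^{-1}(y_j-z_j)=U^{-1}(y_j-z_j)+o_j .
\end{equation}
The first expression gives $|y_j-z_j|\le j+1$ for $j\le k$. Therefore $|o_j|\le m$ and $|\langle z_j,s\rangle|\le m$ for $j<k$.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $T$, all of modulus at most $1$. Newton interpolation and the Cayley--Hamilton theorem give
\[
T^j=\sum_{l<k}h_{j-l}(\lambda_1,\dots,\lambda_{l+1})\prod_{a=1}^{l}(T-\lambda_a),
\]
where the complete symmetric polynomial $h_{j-l}$ has $\binom jl$ monomials. Thus $T^j$ is a combination of $I,\dots,T^{k-1}$ whose coefficients have total modulus at most $\sum_l\binom jl2^l\le3^j$. It follows that $|o_j|\le m3^j$ and $|\langle z_j,s\rangle|\le m3^j$ for \emph{all} $j$. (For $k=0$ both vanish.) The second expression in \eqref{eq:two} now yields
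\[
|\langle y_M,s\rangle|\le m3^M+1+\sum_{j<M}m3^j\le2m3^M.\qedhere
\]
\end{proof}

Split $x\in\Bx(8b)$ into eight pieces $x^{(0)},\dots,x^{(7)}\in\Bx(b)$, by $x^{(j)}=x/8$ if $G=\R$ and $x^{(j)}_i=\lfloor(x_i+j)/8\rfloor$ if $G=\Z$. The pieces sum to $x$, and every partial sum lies coordinatewise between $0$ and $x$.

\begin{lemma}\label{lem:double}
Let $U$ be an $\eta$-action on $\Bx(4b)$, with all $b_i\ge3m$ if $G=\Z$. Then $U'_x=U_{x^{(0)}}\cdots U_{x^{(7)}}$ is a $\Lambda\eta$-action on $\Bx(8b)$, where $\Lambda=100^{16m}$. Moreover, $|U'_xs-U_xs|\le8\eta$ for $x\in\Bx(4b)$ and $s\in S$.
\end{lemma}

\begin{proof}
The last claim follows by multiplying in one factor at a time. For the first, consider the compact convex symmetric set
\[
\mathcal{C}=\operatorname{hull}\{U_xs:x\in\Bx(2b),\ s\in S\}+\{v:|v|\le\eta\}.
\]

\textbf{Relations hold on $\mathcal C$.} If $a,a'\in\Bx(b)$ and $x\in\Bx(2b)$, then $U_aU_{a'}U_xs$ is within $2\eta$ of $U_{a+a'+x}s$. So if $a+a'=\tilde a+\tilde a'$, with all four in $\Bx(b)$,
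\begin{equation}\label{eq:move}
|(U_aU_{a'}-U_{\tilde a}U_{\tilde a'})v|\le6\eta\qquad(v\in\mathcal C).
\end{equation}

\textbf{Shifts expand $\mathcal C$ by at most $100^m$.} Let $a\in\Bx(b)$, $x\in\Bx(2b)$, $s\in S$ and $M=3m$. Write $a+x=Mw+r$, where $w=(a+x)/M$, rounded toward zero if $G=\Z$. Then $|w_i|\le b_i/m$ and $r\in\Bx(b)$. The points $jw$ and $jw+r$ lie in $\Bx(3b)$ for $0\le j\le M$, and in $\Bx(2b)$ for $0\le j\le k$.

Consequently $U_aU_xs$ is within $(M+1)\eta$ of $U_w^MU_rs$. Also, for $j\le k$ and $s'\in S'=S\cup\{U_rs\}$, the vector $U_w^js'$ is within $j\eta$ of a generator of the hull defining $\mathcal C$, so it lies in $m\mathcal C$. Lemma~\ref{lem:turan} gives $U_w^MU_rs\in2m^227^m\mathcal C$. By convexity,
\begin{equation}\label{eq:expand}
U_a\mathcal C\subseteq(2m^227^m+3m+2)\,\mathcal C\subseteq100^m\mathcal C\qquad(a\in\Bx(b)).
\end{equation}

\textbf{Products depend only on the sum.} Consider $U_{a_1}\cdots U_{a_{16}}s$ with all $a_j\in\Bx(b)$. A \emph{move} replaces two adjacent indices by two elements of $\Bx(b)$ with the same sum. Since $s\in\mathcal C$, \eqref{eq:move} and \eqref{eq:expand} show that a move changes the vector by at most $6\cdot100^{14m}\eta$.

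Sweep through the adjacent pairs from right to left, each time making every coordinate of the left index as large as possible. Afterwards each coordinate of $a_1$ has the largest value permitted by the total $\sum_ja_j$. Repeat on $a_2,\dots,a_{16}$, and so on. After $120$ moves, the list depends only on the total. Two such vectors with equal totals therefore differ by at most $1440\cdot100^{14m}\eta\le\Lambda\eta$. Apply this to $U'_xU'_ys$ and $U'_{x+y}U'_0s$.
\end{proof}

Start from Lemma~\ref{lem:shift}, with $\eta=3\eta_0$, and note that $2\Lambda\le2^{108m}$. If $2\Lambda\eta>1$, then $\varepsilon^{1/m}$ is bounded below by an absolute constant, and Theorem~\ref{thm:main} holds with $\rho\equiv I$. Otherwise let $n\ge1$ be maximal with $(2\Lambda)^n\eta\le1$, and put $K=2^n$ and $\ell=4Kb$. Maximality gives
\begin{equation}\label{eq:K}
K^{-1}\le2\eta^{1/(108m)}\le3\varepsilon^{1/(216m)}.
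\end{equation}
Applying Lemma~\ref{lem:double} $n$ times yields a $K^{-1}$-action $O$ on $\Bx(\ell)$. After the first application, $U'_xf(q,0)$ is within $8\eta_0$ of $f(q,x)$ for all $x\in\Omega$, because the partial sums of the pieces stay in $\Omega$. Adding the later errors,
\begin{equation}\label{eq:O}
|O_xf(q,0)-f(q,x)|\le8\sum_{j<n}\Lambda^j\eta\le K^{-1}\qquad(x\in\Omega).
\end{equation}

\subsection{Construction of the RoPE}

On $L^2(G^N;\R^d)$, let $(T_h\psi)(x)=\psi(x+h)$. Let $g=\prod_ig_i$, where $g_i$ is the tent $(1-|x_i|/\ell_i)_+$ normalized in $L^2(G)$. Before normalization, the tent has slope $1/\ell_i$, squared norm at least $2\ell_i/3$, and support of measure at most $2\ell_i$. So $\|g_i(\cdot+h_i)-g_i\|^2\le6h_i^2/\ell_i^2$. Since $1-\prod_it_i\le\sum_i(1-t_i)$ for $t_i\in[0,1]$, we get $\|g(\cdot+h)-g\|^2\le6\sum_ih_i^2/\ell_i^2$.

Define an isometry $V:\R^d\to L^2(G^N;\R^d)$ by $(Vv)(x)=g(x)O_xv$. For $s\in S$ and $h\in\Bx(\ell)$, the value of $T_hVs-VO_hs$ at $x$ has norm at most
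\[
|g(x+h)-g(x)|+K^{-1}\min\{g(x),g(x+h)\}.
\]
Hence
\begin{equation}\label{eq:dil}
\|T_hVs-VO_hs\|\le\Big(6\sum_ih_i^2/\ell_i^2\Big)^{1/2}+K^{-1}.
\end{equation}
Write $\psi_q=Vf(q,0)$. Together with \eqref{eq:O}, this gives
\begin{equation}\label{eq:close}
\|T_x\psi_q-Vf(q,x)\|\le7\sqrt N/K\qquad(x\in\Omega).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
After complexification and Fourier transform, $T_x$ is multiplication by $e^{\ii\omega\cdot x}$. Here $\omega\in\widehat G^N$, with $\widehat G=\R$ or $\R/2\pi\Z$. Replace $\omega$ in this multiplier by an odd function of $\omega$ with finitely many values. Oddness keeps the representation real. As these functions converge pointwise to $\omega$, dominated convergence shows that the representations converge to $T_x$, uniformly in $x\in\Omega$ and on the unit ball of $V\R^d$. So one of them satisfies \eqref{eq:close} with $8$ in place of $7$.

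It has finitely many frequencies, so the invariant subspace generated by $V\R^d$ is finite-dimensional. Identify this subspace with $\R^D$ so that $V$ is padding by zeros, and use \eqref{eq:K}.
\end{proof}

\subsection{Keeping the Head Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Let $\Pi=VV^*$, a projection of rank $d$. By \eqref{eq:dil}, and trivially outside $\Bx(\ell)$,
\[
\|(I-\Pi)T_x\psi_q\|^2\le12\sum_i\min\{1,x_i^2/\ell_i^2\}+2K^{-2}\qquad(x\in G^N).
\]
Put $\beta_i=K^{-3/5}/b_i$. Draw the coordinates $x_i$ independently from the Fej\'er distribution on $G$ with density $(1-\cos\beta_ix_i)/(\pi\beta_ix_i^2)$. Its Fourier transform is $(1-|\omega_i|/\beta_i)_+$, and $\Ex\min\{1,x_i^2/\ell_i^2\}\le3/(\beta_i\ell_i)$. Thus
\begin{equation}\label{eq:avg}
\Ex_x\|(I-\Pi)T_x\psi_q\|^2\le11NK^{-2/5}.
\end{equation}

\textbf{Separating the frequencies.} Choose $w_i$ between $K^{-1/5}/(2b_i)$ and $K^{-1/5}/b_i$, with $2\pi/w_i$ an integer if $G=\Z$. From the $i$-th frequency axis, delete all points within $\beta_i$ of $\pm u_i+w_i\Z$. Products of the remaining intervals are called \emph{cells}. The family of cells $\Gamma$ is invariant under negation, and their midpoints satisfy $\omega_{-\Gamma}=-\omega_\Gamma$. Let $P_\Gamma$ be the spectral projections and $\psi_q^\circ=\sum_\Gamma P_\Gamma\psi_q$.

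For uniformly random $u_i\in[0,w_i)$, a given frequency is deleted with probability at most $\sum_i4\beta_i/w_i\le8NK^{-2/5}$. We may therefore fix $u$ with
\begin{equation}\label{eq:del}
\Ex_q\|\psi_q-\psi_q^\circ\|^2\le8NK^{-2/5}.
\end{equation}
The formula $T'_x=\sum_\Gamma e^{\ii\omega_\Gamma\cdot x}P_\Gamma$ defines a real orthogonal representation on the range of $\sum_\Gamma P_\Gamma$. On that range, $\|T'_x-T_x\|\le4NK^{-1/5}$ for $x\in\Omega$.

\textbf{Counting dimensions.} Define
\[
A=\sum_\Gamma P_\Gamma\,\Ex_x[T_x^*\Pi T_x]\,P_\Gamma,\qquad
\Sigma=\sum_\Gamma P_\Gamma\,\Ex_q[\psi_q\psi_q^*]\,P_\Gamma .
\]
Then $0\le A\le I$ and $\tr A\le d$. Distinct cells are at least $2\beta_i$ apart in some coordinate $i$, so the Fej\'er average cancels all terms between them. Hence $\tr(A\Sigma)=\Ex_q\Ex_x\|\Pi T_x\psi_q^\circ\|^2$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$, then $\tr(A\Sigma)\le\lambda_1+\dots+\lambda_d$. By \eqref{eq:avg} and \eqref{eq:del},
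\[
\sum_{j>d}\lambda_j\le\Ex_q\Ex_x\|(I-\Pi)T_x\psi_q^\circ\|^2\le38NK^{-2/5}.
\]
Choose eigenvectors for the nonzero eigenvalues cell by cell. Take them real when $\Gamma=-\Gamma$ and in conjugate pairs otherwise, listing the members of a pair consecutively. Keep the first $d$, or all of them if there are fewer. If this splits a pair, drop the last one; in that case $\lambda_d=\lambda_{d+1}$. The projection $P$ onto the retained vectors is real, commutes with every $P_\Gamma$, has rank at most $d$, and satisfies
\[
\Ex_q\|(I-P)\psi_q^\circ\|^2=\tr((I-P)\Sigma)\le76NK^{-2/5}.
\]
With $v_{q,x}=T'_xP\psi_q^\circ$, these estimates and \eqref{eq:close} give
\begin{equation}\label{eq:v}
\big(\Ex_q\|v_{q,x}-Vf(q,x)\|^2\big)^{1/2}\le CNK^{-1/5}\qquad(x\in\Omega).
\end{equation}

\textbf{Returning to $\R^d$.} On the real range of $P$, write $V^*=ZH$, where $Z$ is an isometry into $\R^d$ and $0\le H\le I$. For $v$ in that range,
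\[
|Zv-V^*v|^2=\|(I-H)v\|^2\le\|v\|^2-\|Hv\|^2=\|(I-\Pi)v\|^2 .
\]
So $|Zv_{q,x}-f(q,x)|\le2\|v_{q,x}-Vf(q,x)\|$. The RoPE $\rho_x=ZT'_xZ^*+I-ZZ^*$ sends $Zv_{q,0}$ to $Zv_{q,x}$. Using \eqref{eq:v} at $0$ and at $x$, and then \eqref{eq:K}, completes the proof.
\end{proof}

\section{Revisiting Exact RoPE}

We now let $\varepsilon\to0$ and compare with \citep[Theorem 1]{liu}. Call a block of \eqref{eq:blocks} \emph{active} if some $f(q,0)$ has a nonzero component in it.

\begin{corollary}\label{cor:exact}
Let $f$ have excess $k$, on a window as in Theorem~\ref{thm:main}. Then $f$ is $0$-relative if and only if $f(q,x)=\rho_xf(q,0)$ for a RoPE $\rho$ of dimension $d$. In that case, $f$ is reversible if and only if no nonzero $h\in\Omega-\Omega$ satisfies $\theta\cdot h\in2\pi\Z$ for all active frequencies $\theta$.
\end{corollary}

\begin{proof}
Such a formula clearly gives relativity. Conversely, choose contents $q_1,\dots,q_r$ whose vectors $f(q_j,0)$ span $S$. Part 2 of Theorem~\ref{thm:main} gives RoPEs $\rho^{(n)}$ of dimension $d$ with $\rho^{(n)}_xf(q_j,0)\to f(q_j,x)$ uniformly in $x$. In particular, each $f(q_j,\cdot)$ is continuous.

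Along a subsequence, the block sizes are constant, the bases converge, and each frequency either converges in $\widehat G^N$ or tends to infinity. In the last case $G=\R$, and the block equals $-I$ at $x=\pi\theta/|\theta|^2\to0$. By continuity, the components of the $f(q_j,0)$ in that block tend to zero, so we may reset its frequency to $0$. The limit RoPE then represents $q_1,\dots,q_r$. It represents every other $q$, because $|f(q,x)-\sum_ja_jf(q_j,x)|$ does not depend on $x$.

Finally, a block fixes a nonzero vector only when it is the identity, which gives the reversibility criterion.
\end{proof}

\paragraph{The period condition.}
Conditions 3 and 4 of \citep[Theorem 1]{liu} ask that the generators be linearly independent and that each coordinate stay within one period of its own generator. These conditions are not sufficient for reversibility. With $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, take $B_1=\operatorname{diag}(J,J)$ and $B_2=\operatorname{diag}(J,-J)$. They commute, are independent and have minimal period $2\pi$, yet $\exp(\pi B_1+\pi B_2)=I$. The criterion in Corollary~\ref{cor:exact} accounts for such joint periods.

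\section{N-dimensional Encodings Far from RoPE}

The loss of a factor $k$ in the exponent of Theorem~\ref{thm:main} is unavoidable once there are two axes, even if only attention scores are compared.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ with the following property. Let $N\ge2$, $k\ge160$, $r\ge1$ and $0<\varepsilon\le1$, and let $\Omega$ be any window. There is an $\varepsilon$-relative encoding $f(q,x)=R_xq$ by $(r+k)\times r$ matrices with orthonormal columns, and a unit vector $q$, such that
\[
\sup_{x\in\Omega}\big|\langle f(q,0),f(q,x)\rangle-\langle\varphi,\rho_x\varphi\rangle\big|\ge c'\varepsilon^{150/k}
\]
for every RoPE $\rho$ of every dimension and every vector $\varphi$.
\end{theorem}

Taking $\varphi=f(q,0)$ shows that neither part of Theorem~\ref{thm:main} can hold with $\Delta<c'\varepsilon^{150/k}$. The construction subtracts a constant from the scores of a RoPE. We first make the constant function almost visible at low cost, and then use Motzkin's polynomial to detect the subtraction.

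\subsection{Approximating the Constant Function}

\begin{lemma}\label{lem:trig}
There is an absolute constant $C_1$ with the following property. Let $u$ be an even entire function, real on $\R$, with $|u(z)|\le2\cosh|z|$. For every $n\ge4$ there is an even real trigonometric polynomial $P$ of degree less than $5n$ such that
\[
\sum_j(1+|j|)^3|\widehat P(j)|\le C_1,\qquad |P(x)-u(x)|\le64(2|x|)^{2n}\quad(|x|\le1).
\]
\end{lemma}

\begin{proof}
The function $v(s)=u(2\arcsin\sqrt s)$ is analytic on the unit disc and bounded there by $2\cosh\pi<24$. Its Taylor coefficients are therefore at most $24$ in modulus. Let $v_n$ be its Taylor polynomial of degree $n-1$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac14]$ and $0$ on $[\frac12,1]$. Let $\chi_n$ be its Bernstein polynomial of degree $4n$. The finite-difference formula for derivatives of Bernstein polynomials gives
\[
|\chi_n^{(p)}(s)|\le\|\chi^{(p)}\|_\infty\Pr[\operatorname{Bin}(4n-p,s)<2n]\qquad(0\le p\le5).
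\]
On $[\frac34,1]$ this is exponentially small in $n$, while $|v_n^{(p)}|\le24n^{p+1}$. On $[0,\frac34]$ the derivatives $v_n^{(p)}$ are uniformly bounded. Hence $P(x)=(\chi_nv_n)(\sin^2\frac x2)$ has uniformly bounded $C^5$ norm, which gives the first estimate.

For $s=\sin^2\frac x2\le\frac14$, we have $|v-v_n|\le32s^n$ and $|v_n|\le32$, and also $1-\chi_n\le\binom{4n}{n}s^n\le(16s)^n$. This gives the second estimate.
\end{proof}

Fix an absolute $\delta\in(0,\frac1{10}]$ with $(1+7C_1)\delta\le\frac12$. Both $u_1(x)=x^2$ and $u_2(x)=\delta^{-4}(\delta^2x^2-2+2\cos\delta x)$ satisfy the hypothesis of Lemma~\ref{lem:trig}. With the resulting $P_1$ and $P_2$, define on $\R^2$
\[
p(y)=\frac12\sum_\pm\cos\delta(y_1\pm y_2)+\frac{\delta^2}2\big(P_1(y_1)+P_1(y_2)\big)-\frac{\delta^4}4\sum_\pm P_2(y_1\pm y_2).
\]
If $P_1,P_2$ are replaced by $u_1,u_2$, the parallelogram law makes this identically $1$. So for $0<t\le\frac18$,
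\begin{equation}\label{eq:p}
|p(y)-1|\le\gamma:=(4t)^{2n}\qquad(y\in[-t,t]^2).
\end{equation}
Write $p(y)=\sum_{\xi\in\Xi}c_\xi e^{\ii\xi\cdot y}$ with nonzero real $c_\xi=c_{-\xi}$. Then $|\Xi|\le40n$. Give the frequencies the weights
\[
w_\xi=\begin{cases}\delta,&\xi=(\pm\delta,\pm\delta),\\ 1,&\xi\text{ on a coordinate axis},\\ 12|j|^3\delta^{-3},&\xi=(j,\pm j),\ j\in\Z\setminus\{0\}.\end{cases}
\]
By Lemma~\ref{lem:trig},
\begin{equation}\label{eq:sigma}
\sum_\xi|c_\xi|w_\xi\le\delta+C_1\delta^2+6C_1\delta\le\tfrac12 .
\end{equation}

\subsection{Construction of the Encoding}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Relativity.} Put $\mu_\xi=|c_\xi|/w_\xi$. Work in the real Hilbert space of $\phi\in L^2(\Xi,\mu)$ with $\phi(-\xi)=\overline{\phi(\xi)}$, which has dimension $|\Xi|$. Let $\Psi_y(\xi)=e^{\ii\xi\cdot y}$ and $a(\xi)=c_\xi/\mu_\xi$. Then $\langle a,\Psi_y\rangle=p(y)$, and $|a|^2\le\frac12$ by \eqref{eq:sigma}. The vectors $\Phi_y=(I-aa^\top)^{1/2}\Psi_y$ satisfy
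\[
\langle\Phi_y,\Phi_{y'}\rangle=\sum_\xi\mu_\xi e^{\ii\xi\cdot(y'-y)}-p(y)p(y').
\]
By \eqref{eq:p}, for $y,y'\in[-t,t]^2$ this is within $3\gamma$ of $F(y'-y)$, where
\[
F(h)=\sum_\xi\mu_\xi e^{\ii\xi\cdot h}-1 .
\]
The four points $(\pm\delta,\pm\delta)$ have total mass $1/\delta$, and all weights are at least $\delta$. So $9\le F(0)\le\delta^{-2}$. The unit vectors $\widetilde\Phi_y=\Phi_y/|\Phi_y|$ therefore have inner products within $6\gamma/F(0)\le\gamma$ of $F(y'-y)/F(0)$.

Let $\tau=t/8$ and $y(x)=\tau(x_1/b_1,x_2/b_2)$, which maps $\Omega$ into $[-t,t]^2$. Take $n=\lfloor k/40\rfloor$. Let $R_x=\widetilde\Phi_{y(x)}\oplus I_{r-1}$, padded with zero rows to height $r+k$, and let $q$ be the first basis vector. This encoding is $2\gamma$-relative.

\textbf{Distance from RoPE.} Motzkin's polynomial $M(X,Y)=X^4Y^2+X^2Y^4-3X^2Y^2+1$ is nonnegative by the arithmetic--geometric mean inequality. So is
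\[
\mathcal M(\theta)=M\Big(\frac{\sin\theta_1}{\sin\tau\delta},\frac{\sin\theta_2}{\sin\tau\delta}\Big)=\sum_{j\in\{-4,\dots,4\}^2}m_je^{\ii j\cdot\theta}.
\]
Its coefficients are real and even, with $\sum_j|m_j|\le6(2/(\tau\delta))^6$.

The value $\mathcal M(\tau\xi)$ is $0$ at $(\pm\delta,\pm\delta)$, is $1$ on the axes, and is at most $1+2(2|l|/\delta)^6$ at $(l,\pm l)$. In every case $\mathcal M(\tau\xi)\le w_\xi^2$. By \eqref{eq:sigma},
\[
\sum_jm_jF(\tau j)=\sum_\xi\mu_\xi\mathcal M(\tau\xi)-1\le-\tfrac12 .
\]
The points $x(j)=(j_1b_1,j_2b_2,0,\dots,0)$ lie in $\Omega$ and have $y(x(j))=\tau j$. By \eqref{eq:blocks}, $\langle\varphi,\rho_x\varphi\rangle$ is a nonnegative combination of functions $\cos(\theta\cdot x)$. Since $\mathcal M\ge0$,
\[
\sum_jm_j\langle\varphi,\rho_{x(j)}\varphi\rangle\ge0 .
\]
Comparing the two sums, there is a $j$ at which $F(\tau j)/F(0)$ and $\langle\varphi,\rho_{x(j)}\varphi\rangle$ differ by at least $c_1t^6$, with $c_1>0$ absolute. The supremum in the theorem is thus at least $c_1t^6-\gamma$.

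Choose an absolute $t_0\le\frac18$ with $4^8t_0^2\le c_1/2$, and set $t=t_0\varepsilon^{1/(2n)}$. Since $n\ge4$, we have $2\gamma\le\varepsilon$ and $\gamma\le c_1t^6/2$. The supremum is at least $\frac12c_1t_0^6\,\varepsilon^{3/n}$, and $n\ge k/50$.
\end{proof}

\subsection{Discussion of the Two Thresholds}

\paragraph{Precision.}
Fix $N\ge2$ and let $k\ge160$ and $\varepsilon$ vary. On the windows of Theorem~\ref{thm:main}, the largest possible distance of an $\varepsilon$-relative encoding of excess $k$ from RoPE lies between
\[
c'\varepsilon^{150/k}\qquad\text{and}\qquad CN\varepsilon^{c/(k+1)}.
\]
It tends to zero if and only if $k/\log(1/\varepsilon)\to0$. For unrestricted encodings one takes $k=d$, so the number of accurate bits in the scores must outgrow the head dimension.

\paragraph{Grid size.}
The requirement that a grid have sides of order $k$ is also of the right order. Let $G=\Z$ and $b_1=b_2$. Choose $t\in[t_0/2,t_0]$ with $\tau/b_1=2\pi/L$ for an odd integer $L=O(b_1)$. Multiply $u_1$ and $u_2$ by a fixed even smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. Let $P_1$ and $P_2$ be the trigonometric interpolants of degree $(L-1)/2$ of their periodizations at $(2\pi/L)\Z$.

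Interpolation only moves Fourier coefficients to indices of no larger modulus. So the first estimate of Lemma~\ref{lem:trig} still holds, provided $C_1$ was chosen large enough. Now $p=1$ at every grid point, and the proof above runs with $\gamma=0$. The result is an exactly relative encoding of excess $O(b_1)$ whose scores stay an absolute constant away from those of every RoPE.

\section{Conclusion and Limitations}

The characterization of RoPE by relativity survives without the exponential form, linearity, smoothness, an unbounded domain or exact arithmetic. Its stability is governed by the excess: in two or more dimensions the optimal H\"older exponent has order $1/k$, and the characterization breaks down when $k$ reaches the order of $\log(1/\varepsilon)$.

We determine the exponent only up to an absolute factor. The constants $1/1080$ and $150$ are far apart, so the bounds describe an asymptotic law and are not numerical guarantees for current models. For $k=0$, our exponent is much weaker than those known for a pair of almost commuting matrices \citep{filonov,bansil}. Part 1 of Theorem~\ref{thm:main} may enlarge the head, while Part 2 keeps it fixed but averages over contents. We make no claim of optimality for $N=1$, and we do not treat models that encode queries and keys by different maps.

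\end{document}
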